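\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\sc Operator Regular Variation of Degree Mass Functions in Affine Preferential Attachment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
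\maketitle

\begin{abstract}
Limiting joint degree distributions of affine preferential attachment networks are laws of multitype linear birth processes at an independent exponential time. When the degree coordinates interact, the usual tail measure can be singular, and then it does not describe the mass function. We prove that, in every dimension, the mass function of such a law is regularly varying under a suitable matrix scaling. The limit function is smooth and strictly positive on an open polyhedral cone that carries all the tail mass. We assume that the initial weights are positive and that the increments are non-negative integer vectors which span the space and have moments of all orders. No irreducibility or spectral condition is needed. Under the same assumptions we decide exactly when coordinatewise scaling gives a tail density, and we obtain a local limit theorem for P\'olya urns, which may be reducible and unbalanced. For preferential attachment with reciprocity we find the mass function around the limit ray. Its transverse scale has a phase transition at an explicit threshold.
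\end{abstract}

\bigskip\noindent{\bf Keywords:} Operator regular variation, mass functions, preferential attachment, reciprocity, local limit theorem, P\'olya urns.

\section{Introduction}
A power law for the degrees of a network is a statement about a mass function: the proportion of nodes of degree $k$ decays like a power of $k$. When each node has several degrees, the corresponding notion is multivariate regular variation, which has been developed mainly for measures. Passing from a measure to its density or mass function requires additional regularity \cite{dHR}.

Wang and Resnick \cite{WR16} studied this passage for discrete laws. They proved that the limiting mass function of in- and out-degree in the directed model of \cite{BBCR} is regularly varying. Their verification uses an explicit formula from \cite{S16}, which exists because the two degrees of a node are independent given its age. That independence is lost when the degrees interact. If edges may be reciprocated, for instance, the tail measure lives on a single ray \cite{WR21,CWR}, so it has no density to which a rescaled mass function could converge. With several reciprocity groups, a second ray appears through hidden regular variation \cite{WR22}. These results concern measures, and they do not give the mass function near the ray.

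We show that regular variation of the mass function is a general property of affine attachment, provided the scaling is allowed to be a matrix. The limiting degree laws of these models are finite mixtures of translates of laws of the form $U(T)$. Here $U$ jumps from $x$ to $x+v$ at a rate that is linear in $x$, and $T$ is an independent exponential time of rate $\kappa$. Suppose $U(0)>0$ coordinatewise, and suppose the jumps lie in $\ZZ_+^d$, span $\RR^d$ and have all moments. Theorem~\ref{main} shows that the mass function $p$ of $U(T)$ satisfies
\begin{equation}\label{intro}
e^{\kappa t}\,|\det B(t)|\;p([B(t)y])\longrightarrow \text{const}\cdot\lambda(y)>0,\qquad y\in\KK,
\end{equation}
for matrices $B(t)$ that vary regularly in $e^t$, an open polyhedral cone $\KK$ and a $C^\infty$ function $\lambda$. The convergence is locally uniform. With $\lambda=0$ off $\KK$, it also holds in $L^1$ outside every neighborhood of the origin, so no tail mass is missed. The mean matrix may be reducible and may have complex eigenvalues and Jordan blocks. The theorem concerns the limiting degree law; convergence of finite networks to that law is quoted from the literature.

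There are three consequences, under the same assumptions.
\begin{enumerate}
\item Coordinatewise scaling, as in \cite{WR16}, gives an absolutely continuous tail measure exactly when each coordinate has a larger self-reinforcement rate than every coordinate that feeds it (Corollary~\ref{diagonal}).
\item P\'olya urns with random additions obey a local limit theorem, whether or not they are balanced or irreducible (Corollary~\ref{urn}).
\item In the reciprocal model, the degrees of size $r$ spread around the ray on the scale $\sqrt r$, $\sqrt{r\log r}$ or a larger power of $r$, according to an explicit criterion. The distance to the ray has a regularly varying tail, although hidden regular variation in the usual sense fails (Proposition~\ref{recip}).
\end{enumerate}

Matrix scalings are classical for measures \cite{MS}. The division of the spectrum at half the growth rate, and the resulting mixed normal limits, are classical for irreducible branching processes; see \cite[Chapter V]{AN}, \cite{J04} and, for a recent extension, \cite{KKM}. Limit theorems in reducible cases appear in \cite{KS,J06,J24}. The local results we know are more special. Dubuc and Seneta \cite{DS} treat the one-type Galton--Watson process, and \cite{FGP,FDP} treat solvable balanced urns. Densities of limits of balanced irreducible urns are obtained in \cite{CPS,Mailler}. Our Lemma~\ref{decay} uses an idea found in \cite{DS}, that branching amplifies a bound on a characteristic function. This gives only a small power of decay, and no more is true in general, since limit densities can be unbounded at the boundary of $\KK$. The main new step is that a smooth cutoff inside $\KK$ improves this to decay faster than every power, uniformly in the observation time.

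Section~\ref{prelim} gives definitions, moment bounds and the network models. Section~\ref{scaling} constructs the scaling and the limit law. Section~\ref{local} proves \eqref{intro} and its corollaries. The network applications are in Sections~\ref{appl1} and~\ref{appl2}.

\section{Preliminaries}\label{prelim}
Inequalities between vectors are coordinatewise, $e_i$ is the $i$th unit vector, and $\one=\sum_ie_i$. The positive constants $c,C$ may change from line to line. They never depend on time variables or on the Fourier variable $\theta$.

\subsection{Operator Regular Variation}
Measures converge in $\MM(\RR^d\setminus\mathbb C_0)$, for a closed cone $\mathbb C_0$, if they are finite on sets bounded away from $\mathbb C_0$ and the integrals of all bounded continuous functions supported on such sets converge \cite{LRR}.

Let $\Lambda$ be a lattice of full rank, and fix a half-open fundamental parallelepiped $D$ of $\Lambda$. For a mass function on $u+\Lambda$, write $[x]$ for the point of $u+\Lambda$ with $x\in[x]+D$.

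\begin{definition}
A mass function $p$ on $u+\Lambda$ is \emph{operator regularly varying} on an open cone $\KK$ if, for some $\kappa>0$, the left side of \eqref{intro} has a positive finite limit for every $y\in\KK$. Here the $B(t)$ are invertible matrices with $B(t)^{-1}B(t+s)\to e^{sH}$ for all $s\in\RR$, and the eigenvalues of $H$ have positive real parts.
\end{definition}

For diagonal $B$, $\Lambda=\ZZ^2$ and $\KK=(0,\infty)^2$, the substitution $n=e^{\kappa t}$ gives regular variation and embeddability in the sense of \cite{WR16}.

\subsection{Linear Birth Processes}
Let $a_1,\dots,a_d$ be finite measures on $\ZZ_+^d\setminus\{0\}$, some of which may vanish, and let $J$ be the union of their supports. Throughout the paper we assume
\begin{equation}\label{A}
J\text{ spans }\RR^d,\qquad \sum_v a_i(v)|v|^k<\infty\quad\text{for all }i,k. \tag{A}
\end{equation}
Let $\Lambda$ be the group generated by $J$ and let $\Delta$ be its index in $\ZZ^d$. Under $\PP_u$, the process $U$ starts at $u\in[0,\infty)^d$ and jumps from $x$ to $x+v$ at rate $\sum_i x_ia_i(v)$. It does not explode. It has the \emph{branching property}: the sum of independent copies started at $u$ and $u'$ has law $\PP_{u+u'}$.

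Define matrices $A$ and $\Gamma_i$ by
\[
Ae_i=\sum_v a_i(v)v,\qquad \Gamma_i=\sum_v a_i(v)vv^\top .
\]
The martingale $M(t)=U(t)-u-\int_0^tAU(s)\dd s$ has predictable covariation $\sum_i\Gamma_i\int_0^tU_i(s)\dd s$, and
\begin{equation}\label{voc}
U(t)=e^{(t-r)A}U(r)+\int_r^te^{(t-s)A}\dd M(s).
\end{equation}
Put $m(t)=e^{tA}\one$ and
\[
V_i(r,t)=\int_r^t m_i(s)\,e^{(t-s)A}\Gamma_ie^{(t-s)A^\top}\dd s,\qquad V(r,t)=\sum_iV_i(r,t).
\]
We omit $r$ when it is $0$. The integral in \eqref{voc} has covariance $V(r,t)$ under $\PP_\one$ and at most $|u|V(r,t)$ under $\PP_u$. We will use the norms
\[
\|\theta\|_t=(\theta^\top V(t)\theta)^{1/2}.
\]
By \eqref{A}, no row of $A$ vanishes. If $2\omega>0$ is the smallest row sum, then
\begin{equation}\label{mgrow}
e^{2\omega r}m(s)\le m(s+r)\le e^{Cr}m(s),\qquad r,s\ge0 .
\end{equation}
If $u>0$, every coordinate of $U$ dominates a Poisson process. Hence, for fixed $\vartheta\in(0,1)$,
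\begin{equation}\label{poisson}
\EE_u\,\vartheta^{\lfloor\min_jU_j(t)\rfloor}\le Ce^{-ct}.
\end{equation}

\begin{lemma}\label{moments}
There is $\Omega>0$ such that the following hold for $t\ge1$, $r\ge0$ and $\theta\in\RR^d$.
\begin{enumerate}
\item[(a)] $\sup_{0\le s\le t}|e^{sA^\top}\theta|\le C\|\theta\|_t$.
\item[(b)] $e^{\omega r}\|\theta\|_t\le\|\theta\|_{t+r}\le Ce^{\Omega r}\|\theta\|_t$.
\item[(c)] $e_i^\top V(r,t)e_i\le Ce^{-2\omega r}m_i(t)^2$ if $r\le t$.
\item[(d)] For fixed $u\ge0$ and $k\ge1$, $\EE_u|\theta\cdot U(t)|^k\le C\|\theta\|_t^k$. Moreover $\EE_uU_i(s)^k\le Cm_i(s)^k$ for all $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q_i(s)=\sum_va_i(v)(\theta\cdot e^{sA}v)^2$, so that $\|\theta\|_t^2=\sum_i\int_0^tm_i(t-s)q_i(s)\dd s$.

(a) We have $m_i\ge1$, and $\sum_i\Gamma_i$ is positive definite. So $\|\theta\|_t^2\ge c\int_0^t|e^{sA^\top}\theta|^2\dd s$, and the integrand changes by a bounded factor over a unit interval.

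(b) In the integral for $\|\theta\|_{t+r}^2$, the range $s\le t$ contributes between $e^{2\omega r}\|\theta\|_t^2$ and $e^{Cr}\|\theta\|_t^2$, by \eqref{mgrow}. The rest is at most $Ce^{Cr}|e^{tA^\top}\theta|^2$, and (a) applies.

(c) For $v\in J$ we have $0\le e_i\cdot e^{(t-s)A}v\le|v|m_i(t-s)\le|v|e^{-2\omega s}m_i(t)$. Also $\sum_va_j(v)|v|v\le CAe_j$, since the two sides have the same zero coordinates. The integrand of $e_i^\top V(r,t)e_i$ is therefore at most
\[
Ce^{-2\omega s}m_i(t)\;e_i\cdot e^{(t-s)A}Am(s)=Ce^{-2\omega s}m_i(t)\;e_i\cdot e^{tA}A\one\le Ce^{-2\omega s}m_i(t)^2 .
\]

(d) Seminorms on $\RR^d$ with the same kernel are equivalent, so
\begin{equation}\label{semi}
\sum_va_i(v)|\xi\cdot v|^k\le C(\xi^\top\Gamma_i\xi)^{k/2},\qquad \xi\in\RR^d.
\end{equation}
We use induction over $k=2,4,8,\dots$, assuming the second claim for the exponent $k/2$; it is clear for the exponent $1$. The mean of $\theta\cdot U(t)$ is controlled by (a). For $N=\int_0^t\theta\cdot e^{(t-s)A}\dd M(s)$, the Burkholder--Rosenthal inequality for compensated jump integrals \cite{Novikov} gives
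\[
\EE_u|N|^k\le C\,\EE_u\Bigl(\sum_i\int_0^tU_i(s)q_i(t-s)\dd s\Bigr)^{k/2}
+C\sum_{i,v}\int_0^t\EE_uU_i(s)\,a_i(v)|\theta\cdot e^{(t-s)A}v|^k\dd s .
\]
The first term is at most $C\|\theta\|_t^k$ by Minkowski's inequality and the induction hypothesis. So is the second, by \eqref{semi} and the bound $q_i\le C\|\theta\|_t^2$ from (a). Taking $\theta=e_i$ and using (c) gives the second claim for $s\ge1$. For $s\le1$ use $U(s)\le U(1)$.
\end{proof}

\subsection{Affine Preferential Attachment Models}\label{model}
On the logarithmic time scale, $U$ represents the degrees of a node plus their offsets, and $T$ represents the age of a uniformly chosen node. Write $\epsilon_v$ for a unit mass at $v$.

In the directed model of \cite{BBCR}, each step adds one edge. With probabilities $\alpha,\beta,\gamma>0$ it leads from a new node to an old one, between two old nodes, or from an old node to a new one. Old targets are chosen proportionally to in-degree plus $\delta_{\rm in}>0$, and old sources proportionally to out-degree plus $\delta_{\rm out}>0$. By \cite{S16}, the limiting degree pair $(I,O)$ satisfies $(I+\delta_{\rm in},O+\delta_{\rm out})\stackrel d=U(T)$, where $\kappa=1$,
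\begin{equation}\label{bbcr}
a_i=c_i\epsilon_{e_i},\qquad c_1=\frac{\alpha+\beta}{1+\delta_{\rm in}(\alpha+\gamma)},\qquad c_2=\frac{\beta+\gamma}{1+\delta_{\rm out}(\alpha+\gamma)} .
\end{equation}

In the reciprocal model of \cite{CWR}, both offsets equal $\delta>0$, and each new edge is accompanied by its reverse with probability $\rho\in(0,1)$. Put $\bar\alpha=\alpha+\beta$ and $\bar\gamma=\beta+\gamma$. By \cite[Theorem 3.1]{CWR}, the proportion of nodes with degree pair $x$ converges in probability to $\PP((I,O)=x)$. Here $(I+\delta,O+\delta)\stackrel d=U(T)$, where $\kappa=1+\rho+(1-\beta)\delta$,
\begin{equation}\label{rec}
a_1=\bar\alpha\{(1-\rho)\epsilon_{(1,0)}+\rho\epsilon_{(1,1)}\},\qquad
a_2=\bar\gamma\{(1-\rho)\epsilon_{(0,1)}+\rho\epsilon_{(1,1)}\}.
\end{equation}
In both models $U(0)$ is random and takes finitely many values, all positive. Assumption \eqref{A} holds and $\Lambda=\ZZ^2$.

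\section{Matrix Scaling and the Limit Law.}\label{scaling}
A local theorem needs a scaling under which no direction degenerates.

\begin{definition}
A continuous family of invertible matrices $B(t)$, defined for large $t$, is \emph{admissible} if the limits
\begin{equation}\label{adm}
\Pi=\lim_{t\to\infty}B(t)^{-1}e^{tA},\qquad K_i=\lim_{t\to\infty}B(t)^{-1}V_i(t)B(t)^{-\top},\qquad \lim_{t\to\infty}B(t)^{-1}B(t+s)
\end{equation}
exist for all $i$ and all $s\in\RR$, and $K=\sum_iK_i$ is positive definite.
\end{definition}

For admissible $B$ and large $t$, we have $c\|\theta\|_t\le|B(t)^\top\theta|\le C\|\theta\|_t$. The last limit in \eqref{adm} is a measurable one-parameter group, so it has the form $e^{sH}$. From Lemma~\ref{moments}(b) and \eqref{adm},
\begin{equation}\label{H}
\|B(t)^{-1}\|\le Ce^{-\omega t},\qquad \|e^{-rH}\|\le Ce^{-\omega r}\quad(r\ge0),\qquad \Pi e^{sA}=e^{sH}\Pi .
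\end{equation}
In particular, the eigenvalues of $H$ have positive real parts.

\begin{theorem}[Existence of the scaling]\label{exist}
Under \eqref{A}, an admissible family exists.
\end{theorem}

\begin{remark}\label{hardy}
Call a function of large $t$ an \emph{$L$-function} if it is built from $t$ and real constants by finitely many arithmetic operations, exponentials, and logarithms and roots of positive functions. Every $L$-function is eventually monotone \cite{Hardy}, so bounded $L$-functions converge. If $A$ has real spectrum, the entries of $e^{tA}$ and $V_i(t)$ are $L$-functions. Then, by Lemma~\ref{moments}(a,b), any $B$ with $L$-function entries and $c\|\theta\|_t\le|B(t)^\top\theta|\le C\|\theta\|_t$ is admissible. In general we must first remove the oscillations.
\end{remark}

\begin{proof}
For $z\ge0$, the series $\sum_n(A^nz)_i\,w^n$ is a rational function with non-negative coefficients. By Pringsheim's theorem, either it is a polynomial or one of its poles of least modulus is positive. So the exponential polynomial $(e^{tA}z)_i$, unless it vanishes, has a unique exponent of largest real part, and that exponent is real. Consequently
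\begin{equation}\label{masym}
m_i(t)\sim\bar m_i(t):=\bar c_i\,t^{k_i}e^{\zeta_it},\qquad\text{and}\qquad e^{tA^\top}e_i/m_i(t)\ \text{ converges},
\end{equation}
where $\bar c_i,\zeta_i>0$ and $k_i\in\ZZ_+$. Let $R(t)$ be the real matrix that acts as $e^{\ii t\,\mathrm{Im}\,\mu}$ on the generalized eigenspace of each eigenvalue $\mu$ of $A$. Then $R$ is a bounded group, and $e^{tA}=R(t)e^{tA_0}$ where $A_0$ has real spectrum.

\emph{Step 1: the form of $V_i(t)$.} Fix $i$. Let $\mathcal E$ be the finite-dimensional space of functions $f(s)=\sum_\mu e^{\mu s}f_\mu(s)$, where $\mu$ runs over the eigenvalues of $A$ and the $f_\mu$ are $\mathbb C^d$-valued polynomials of degree less than $d$. Put
\[
Q_t(f)=\int_0^tm_i(t-s)|f(s)|^2\dd s .
\]
Then $\theta^\top V_i(t)\theta=Q_t(f)$ for $f(s)=\Gamma_i^{1/2}e^{sA^\top}\theta$. Split $\mathcal E=\mathcal E^-\oplus\mathcal E^0\oplus\mathcal E^+$ by the sign of $2\,\mathrm{Re}\,\mu-\zeta_i$. Uniformly over non-zero $f$ in each summand,
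\[
Q_t(f)\sim\begin{cases}
\bar m_i(t)\int_0^\infty e^{-\zeta_is}|f(s)|^2\dd s,& f\in\mathcal E^-,\\[3pt]
\bar m_i(t)\,t\sum_\mu\int_0^1(1-\sigma)^{k_i}|f_\mu(t\sigma)|^2\dd\sigma,& f\in\mathcal E^0,\\[3pt]
\int_0^\infty m_i(s)|f(t-s)|^2\dd s,& f\in\mathcal E^+.
\end{cases}
\]
To see this, regard $Q_t/\bar m_i(t)$, $Q_t/(t\bar m_i(t))$ and $Q_t$ as forms in $f$, in $(f_\mu(t\,\cdot))_\mu$ and in $f(t+\cdot)$ respectively. Each converges to a positive definite form on a fixed finite-dimensional space. This follows from dominated convergence, together with the Riemann--Lebesgue lemma in the middle case.

The same argument shows that all but a uniformly vanishing fraction of $Q_t(f)$ comes from $[0,\sqrt t]$, $[\sqrt t,t-\sqrt t]$ and $[t-\sqrt t,t]$ respectively. By the Cauchy--Schwarz inequality, the three summands are asymptotically orthogonal. Thus, as quadratic forms and uniformly in $\theta$,
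\begin{equation}\label{three}
V_i(t)=(1+o(1))\bigl\{\bar m_i(t)S_i+\bar m_i(t)T_i(t)+e^{tA}F_ie^{tA^\top}\bigr\}.
\end{equation}
All three terms are positive semidefinite, and $S_i,F_i$ are constant. If $P^-$ is the spectral projection of $A$ for $2\,\mathrm{Re}\,\mu<\zeta_i$, then $\ran S_i$ is spanned by the ranges of $e^{sA}P^-\Gamma_i$, $s\ge0$. So it is $A$-invariant. Let $\mathcal N_b$ be the real spectral subspace for $\mathrm{Re}\,\mu=b$. The matrix $T_i(t)$ has polynomial entries and range in $\mathcal N_{\zeta_i/2}$. Finally $R(s)T_i(t)R(s)^\top=T_i(t)$, since replacing $\theta$ by $R(s)^\top\theta$ multiplies each $f_\mu$ by a phase.

\emph{Step 2: removing the rotation.} The space $\mathcal S=\sum_i\ran S_i$ is $A$-invariant, so it is the direct sum of the spaces $\mathcal S\cap\mathcal N_b$. Only indices with $\zeta_i>2b$ contribute to $\mathcal S\cap\mathcal N_b$, and $V(t)\ge c\,\bar m_i(t)S_i$ for large $t$. Hence
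\begin{equation}\label{negl}
|V(t)^{-1/2}z|\le Ce^{-(b+c)t}|z|,\qquad z\in\mathcal S\cap\mathcal N_b .
\end{equation}
Because $R$ is a bounded group, $\mathcal S\cap\mathcal N_b$ has an $R$-invariant complement in $\mathcal N_b$. Let $\tilde R(t)$ equal $R(t)$ on these complements and the identity on $\mathcal S$. This is again a bounded group, and $\tilde R(t)-R(t)$ maps $\mathcal N_b$ into $\mathcal S\cap\mathcal N_b$. By \eqref{negl},
\[
V(t)^{-1/2}\bigl(\tilde R(t)-R(t)\bigr)Z(t)\to0\quad\text{for }Z(t)=e^{tA_0}\text{ and for }Z(t)=(\bar m_i(t)T_i(t))^{1/2}.
\]
In both cases $V(t)^{-1/2}R(t)Z(t)$ is bounded, by Lemma~\ref{moments}(a) and \eqref{three}. Also $\tilde RS_i\tilde R^\top=S_i$. Therefore
\[
V^{-1/2}\bigl(V_i-\tilde RD_i\tilde R^\top\bigr)V^{-1/2}\to0,\qquad
D_i(t):=\bar m_i(t)(S_i+T_i(t))+e^{tA_0}F_ie^{tA_0^\top}.
\]
In particular $\sum_iD_i(t)$ is positive definite for large $t$. Let $B_0(t)$ be its Cholesky factor, and set $B=\tilde RB_0$. Then $B^{-1}VB^{-\top}\to I$, so the three expressions in \eqref{adm} are bounded, by Lemma~\ref{moments}(a,b). Up to $o(1)$ they equal
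\[
B_0(t)^{-1}e^{tA_0},\qquad B_0(t)^{-1}D_i(t)B_0(t)^{-\top},\qquad B_0(t)^{-1}\tilde R(s)B_0(t+s).
\]
The entries of these matrices are $L$-functions of $t$, so they converge.
\end{proof}

\begin{theorem}[The limit law]\label{weak}
Assume \eqref{A} and let $B$ be admissible.
\begin{enumerate}
\item The limits $\ell_i=\lim_{t\to\infty}B(t)^\top e_i/m_i(t)$ exist and satisfy $\ell_i^\top e^{sH}=e^{\zeta_is}\ell_i^\top$. The cone
\[
\KK=\{y\in\RR^d:\ \ell_i\cdot y>0\text{ for all }i\}
\]
is non-empty and invariant under $e^{sH}$.
\item Under $\PP_u$ with $u>0$, $B(t)^{-1}U(t)$ converges in distribution to a vector $Y$. Moreover $Y\in\KK$ a.s., and the support of $Y$ is the closure of $\KK$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) As $t\to\infty$,
\[
B(t)^{-1}V_i(r,t)B(t)^{-\top}\to K_i(r):=K_i-\Pi e^{-rA}V_i(r)e^{-rA^\top}\Pi^\top .
\]
As $r\to\infty$, $K_i(r)$ decreases to a positive semidefinite matrix $G_i$. Put $G=\sum_iG_i$. Since $K$ is positive definite,
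\begin{equation}\label{span}
\Pi^\top\theta=0\ \text{ and }\ G\theta=0\quad\Longrightarrow\quad\theta=0 .
\end{equation}
By Lemma~\ref{moments}(c), the vectors $B(t)^\top e_i/m_i(t)$ are bounded, and every limit point $\ell$ has $G\ell=0$. Also $\Pi^\top\ell$ is the limit in \eqref{masym}. By \eqref{span}, the limit point is unique. The relation with $H$ follows from \eqref{adm} and \eqref{masym}. Since $\ell_i\cdot\Pi\one=1$, the cone is non-empty.

(2) \emph{Convergence.} The martingale $W_r=\Pi e^{-rA}U(r)$ has covariance at most $|u|K$, so it has an $L^2$ limit $W$. Divide the $i$th coordinate of \eqref{voc} by $m_i(t)$. The first term tends to $\ell_i\cdot W_r$, and the second has variance at most $Ce^{-2\omega r}$. Hence
\begin{equation}\label{L2}
U_i(t)/m_i(t)\to w_i:=\ell_i\cdot W\quad\text{in }L^2 .
\end{equation}
We claim that the limit in distribution is
\begin{equation}\label{Y}
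Y=W+\Bigl(\sum_iw_iG_i\Bigr)^{1/2}\mathsf N,
\end{equation}
where $\mathsf N$ is a standard normal vector independent of $W$.

Fix $\xi\in\RR^d$. For large $t\ge r+1$ and $s\in[r,t]$, put $\theta=B(t)^{-\top}\xi$ and $\theta_s=e^{(t-s)A^\top}\theta$. Then $\|\theta\|_t\le C$ and $|\theta_s|\le C\|\theta\|_{t-r}\le Ce^{-\omega r}$. With $\hat w_i=U_i(r)/m_i(r)$, set
\[
N(s)=\int_r^s\theta_\sigma\cdot\dd M(\sigma),\qquad
\Sigma(s)=\sum_i\hat w_i\int_s^tm_i(\sigma)\,\theta_\sigma^\top\Gamma_i\theta_\sigma\,\dd\sigma .
\]
The process $Z(s)=\exp(\ii N(s)-\Sigma(s)/2)$ has modulus at most one. Its drift is
\[
Z(s)\sum_i\Bigl\{U_i(s)\sum_va_i(v)\bigl(e^{\ii\theta_s\cdot v}-1-\ii\theta_s\cdot v\bigr)+\tfrac12\hat w_im_i(s)\,\theta_s^\top\Gamma_i\theta_s\Bigr\}.
\]
By Taylor's formula and \eqref{semi} with $k=3$, the modulus of the drift is at most
\[
\sum_i\theta_s^\top\Gamma_i\theta_s\bigl\{|U_i(s)-\hat w_im_i(s)|+Ce^{-\omega r}U_i(s)\bigr\}.
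\]
Its expected integral over $[r,t]$ is at most $\varepsilon(r)\|\theta\|_t^2$, where $\varepsilon(r)\to0$ by \eqref{L2}. Since $\theta\cdot U(t)=\theta_r\cdot U(r)+N(t)$, we get
\[
\bigl|\EE_ue^{\ii\theta\cdot U(t)}-\EE_ue^{\ii\theta_r\cdot U(r)-\Sigma(r)/2}\bigr|\le C\varepsilon(r).
\]
As $t\to\infty$, $\theta_r\cdot U(r)\to\xi\cdot W_r$ and $\Sigma(r)\to\sum_i\hat w_i\,\xi^\top K_i(r)\xi$. Letting $r\to\infty$ proves \eqref{Y}.

\emph{The limit lies in $\KK$.} Since $G\ell_i=0$, we have $\ell_i\cdot Y=w_i\ge0$. As $\EE_\one w_i=1$, there is $\vartheta\in(0,1)$ with $\PP_\one(w_i=0)\le\vartheta$. The Markov and branching properties give $\PP_u(w_i=0)\le\EE_u\vartheta^{\lfloor\min_jU_j(s)\rfloor}$ for all $s$. This tends to zero by \eqref{poisson}.

\emph{Support.} Suppose $\Pi z\in\KK$. Then $(e^{tA}z)_i/m_i(t)\to\ell_i\cdot\Pi z>0$, so $e^{tA}z\ge0$ for $t\ge t_0$, say. For $r\ge t_0$, the vector
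\[
e^{rA}z-e^{t_0A}z=A\int_{t_0}^re^{sA}z\,\dd s
\]
is a non-negative combination of the columns of $A$. The mean of a distribution on $J$ lies in the convex hull of $J$, so each column is a non-negative combination of finitely many elements of $J$. Round the resulting coefficients down to integers and add $u$. This gives states $x_r$ with $|x_r-e^{rA}z|\le C$ and, because $u>0$, with $\PP_u(U(r)=x_r)>0$.

Given $U(r)=x_r$, the mean of $W$ is $\Pi e^{-rA}x_r$, which tends to $\Pi z$ by \eqref{H}. The function $x\mapsto\EE(|W-W_r|^2\mid U(r)=x)$ is linear with non-negative coefficients. Its value at $m(r)$ is $\EE_\one|W-W_r|^2\to0$, and $x_r\le Cm(r)$. By Chebyshev's inequality, $\Pi z$ is in the support of $W$.

By \eqref{span}, each $y\in\KK$ can be written as $\Pi z+g$ with $g\in\ran G$, and then $\Pi z\in\KK$. Given $W$, the normal term in \eqref{Y} has support $\ran G$, because all $w_i$ are positive. So $y$ is in the support of $Y$.
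\end{proof}

\subsection{Application to the Reciprocal Model}\label{appl1}
For the rates \eqref{rec}, the mean matrix and its eigenvalues $\mu_1>\mu_2>0$ are
\[
A=\begin{pmatrix}\bar\alpha&\rho\bar\gamma\\ \rho\bar\alpha&\bar\gamma\end{pmatrix},\qquad
\mu_{1,2}=\tfrac12\Bigl(\bar\alpha+\bar\gamma\pm\sqrt{(\bar\alpha-\bar\gamma)^2+4\rho^2\bar\alpha\bar\gamma}\Bigr).
\]
A calculation shows that $\mu_1-2\mu_2$ has the sign of $\rho^2-\varrho_*$, where
\begin{equation}\label{threshold}
\varrho_*=\frac{(2\bar\alpha-\bar\gamma)(2\bar\gamma-\bar\alpha)}{9\bar\alpha\bar\gamma}.
\end{equation}
When $\alpha=\gamma$, the sign changes at $\rho=1/3$.

Let $l_1>0$ and $l_2$ be left eigenvectors for $\mu_1$ and $\mu_2$, scaled so that the matrix $L$ with rows $l_1,l_2$ has $|\det L|=1$. Then $\bar v=L^{-1}e_1>0$ is a right eigenvector for $\mu_1$, and $l_2$ vanishes on the ray $\RR_+\bar v$. Put $\sigma^2=\sum_i\bar v_i\,l_2^\top\Gamma_il_2>0$ and
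\begin{equation}\label{phi}
\varphi(r)=\begin{cases}
\bigl(\sigma^2r/(\mu_1-2\mu_2)\bigr)^{1/2},&\rho^2>\varrho_*,\\
\bigl(\sigma^2r\log r/\mu_1\bigr)^{1/2},&\rho^2=\varrho_*,\\
r^{\mu_2/\mu_1},&\rho^2<\varrho_*,
\end{cases}
\qquad B(t)=L^{-1}\diag\bigl(e^{\mu_1t},\varphi(e^{\mu_1t})\bigr).
\end{equation}
We have $m(s)\sim(l_1\cdot\one)e^{\mu_1s}\bar v$ and
\[
l_j^\top V(t)l_k=\int_0^te^{(\mu_j+\mu_k)(t-s)}\sum_im_i(s)\,l_j^\top\Gamma_il_k\,\dd s .
\]
If $\rho^2\ge\varrho_*$, it follows that $B^{-1}VB^{-\top}$ tends to a positive definite diagonal matrix with $K_{22}=l_1\cdot\one$. If $\rho^2<\varrho_*$, then $B(t)^{-1}=Le^{-tA}$, and $B^{-1}VB^{-\top}$ is positive definite, increasing and bounded. By Remark~\ref{hardy}, $B$ is admissible in every case, with
\[
H=\diag(\mu_1,\mu_*),\qquad \mu_*=\max(\mu_2,\mu_1/2),\qquad \KK=(0,\infty)\times\RR .
\]
If $\rho^2\ge\varrho_*$, the second row of $\Pi$ vanishes, $G_{22}=K_{22}$, and $w_1=w_2=Y_1/(l_1\cdot\one)$. Then \eqref{Y} shows that
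\begin{equation}\label{gauss}
Y_2/\sqrt{Y_1}\ \text{ is standard normal and independent of }Y_1 .
\end{equation}

\section{Regular Variation of the Mass Function.}\label{local}
For $\kappa\ge0$, define
\[
g_\kappa(x)=\int_0^\infty e^{-\kappa t}\,\PP_u(U(t)=x)\,\dd t,\qquad x\in u+\Lambda .
\]
If $\kappa>0$, the mass function of $U(T)$ is $p=\kappa g_\kappa$. The case $\kappa=0$ will be used for urns.

\begin{theorem}\label{main}
Assume \eqref{A}, let $u>0$ and $\kappa\ge0$, and let $B$ be admissible, with $H$, $\KK$ and $Y$ as in Section~\ref{scaling}.
\begin{enumerate}
\item The vector $Y$ has a density $f_u$ that is $C^\infty$ and strictly positive on $\KK$. Locally uniformly on $\KK$,
\[
|\det B(t)|\;\PP_u\bigl(U(t)=[B(t)y]\bigr)\to\Delta\cdot f_u(y).
\]
\item The function
\[
\lambda(y)=\int_{-\infty}^\infty e^{-(\kappa+\tr H)s}f_u(e^{-sH}y)\,\dd s
\]
is finite, $C^\infty$ and strictly positive on $\KK$. Locally uniformly on $\KK$,
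\[
\lambda_t(y):=\Delta^{-1}e^{\kappa t}\,|\det B(t)|\;g_\kappa([B(t)y])\to\lambda(y).
\]
\item If $\kappa>0$ and we set $\lambda=0$ off $\KK$, then for every $\varepsilon>0$,
\[
\int_{|y|>\varepsilon}\lambda(y)\,\dd y<\infty,\qquad \int_{|y|>\varepsilon}|\lambda_t(y)-\lambda(y)|\,\dd y\to0 .
\]
\end{enumerate}
In particular, for $\kappa>0$ the mass function of $U(T)$ is operator regularly varying on $\KK$, and $e^{\kappa t}\PP_u(B(t)^{-1}U(T)\in\dd y)\to\kappa\lambda(y)\dd y$ in $\MM(\RR^d\setminus\{0\})$.
\end{theorem}

\begin{remark}\label{mix}
The objects $B$, $H$ and $\KK$ do not depend on $u$ or $\kappa$, and $B(t)^{-1}\to0$. So the theorem applies after subtracting offsets and averaging over finitely many initial degrees, as in Section~\ref{model}. The limit function has the scaling property $\lambda(e^{sH}y)=e^{-(\kappa+\tr H)s}\lambda(y)$.
\end{remark}

The proof uses three lemmas. Let $\Lambda^*=\{z:z\cdot v\in2\pi\ZZ\text{ for all }v\in\Lambda\}$ and
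\[
\langle\theta\rangle_t=\min_{z\in\Lambda^*}\|\theta-z\|_t .
\]
This quantity satisfies the triangle inequality and Lemma~\ref{moments}(b), and $\langle\theta\rangle_1$ is bounded.

\begin{lemma}\label{decay}
There is $\eta>0$ such that $|\EE_\one e^{\ii\theta\cdot U(t)}|\le C(1+\langle\theta\rangle_t)^{-\eta}$ for all $t\ge1$ and all $\theta$.
\end{lemma}

\begin{proof}
The function $\phi(s,\theta)=|\EE_\one e^{\ii\theta\cdot U(s)}|$ is $\Lambda^*$-periodic in $\theta$. If $s\ge1$ and $\|\theta\|_s=\varepsilon\le1$, then Taylor's formula and Lemma~\ref{moments}(d) give $\phi(s,\theta)\le1-\varepsilon^2/2+C\varepsilon^3$. Fix $\varepsilon$ so small that this is less than one. Next, $\phi(1,\theta)<1$ off $\Lambda^*$, since $U(1)$ takes the value $\one$ and each value $\one+v$, $v\in J$, with positive probability. By periodicity and compactness, there is $\vartheta\in(0,1)$ such that $\phi(s,\theta)\le\vartheta$ whenever $s\ge1$ and $\langle\theta\rangle_s=\varepsilon$, and also whenever $s=1$ and $\langle\theta\rangle_1\ge\varepsilon$.

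We may suppose $\langle\theta\rangle_t\ge\varepsilon$. Let $s$ be the first time in $[1,t]$ with $\langle\theta\rangle_s\ge\varepsilon$. Then $\phi(s,\theta)\le\vartheta$ and $\langle\theta\rangle_s\le C$, so $\langle\theta\rangle_t\le Ce^{\Omega(t-s)}$. Condition on $U(t-s)$ and use the branching property and \eqref{poisson}:
\[
\phi(t,\theta)\le\EE_\one\vartheta^{\lfloor\min_jU_j(t-s)\rfloor}\le Ce^{-c(t-s)} .
\]
The lemma follows with $\eta=c/\Omega$.
\end{proof}

The next lemma says that a coordinate which is still small at time $\tau$ grows afterwards as if the process had only started at time $\tau$.

\begin{lemma}\label{late}
For fixed $k,n\ge1$, and all $i$, $u\ge0$, $\tau\ge1$ and $t\ge0$,
\[
\EE_u\bigl[U_i(\tau+t)^k;\ U_i(\tau)<n\bigr]\le Cm_i(t)^k .
\]
\end{lemma}

\begin{proof}
Let $\mathcal I=\{j:(e^A)_{ij}>0\}$ be the set of types from which $i$ can be reached, including $i$. Put $\sigma(x)=1+\sum_{j\in\mathcal I}x_j$. Initial mass outside $\mathcal I$ never contributes to a coordinate in $\mathcal I$. Round $x$ up, and apply the branching property, Minkowski's inequality and Lemma~\ref{moments}(d). Uniformly in $x$, this gives
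\[
\EE_xU_i(t)^k\le C\sigma(x)^km_i(t)^k,\qquad \EE_x\sigma(U(1))^{2k}\le C\sigma(x)^{2k}.
\]
Also $\EE_{e_j}e^{-U_i(1)}<1$ for $j\in\mathcal I$. Rounding $x$ down gives $\PP_x(U_i(1)<n)\le Ce^{-c\sigma(x)}$. By the Cauchy--Schwarz inequality,
\[
\sup_x\EE_x\bigl[\sigma(U(1))^k;\ U_i(1)<n\bigr]<\infty .
\]
Now apply the Markov property at time $\tau$ and then at time $\tau-1$.
\end{proof}

\begin{lemma}\label{cutoff}
Let $u>0$, and let $\chi$ be a $C^\infty$ function with compact support in $\KK$. For $s\ge-t$, put
\[
\Phi_{t,s}(\theta)=\EE_u\bigl[\chi\bigl(B(t)^{-1}U(t+s)\bigr)\,e^{\ii\theta\cdot U(t+s)}\bigr].
\]
For every $k$ there is $C_k$ such that, for all large $t$, all $s\ge-t$ and all $\theta$,
\[
|\Phi_{t,s}(\theta)|\le C_k(1+\langle\theta\rangle_t)^{-k}\min(e^{ks},e^{-cs}).
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{weak}(1), for large $t$,
\begin{equation}\label{box}
\chi(B(t)^{-1}x)\ne0\quad\Longrightarrow\quad c\,m(t)\le x\le Cm(t).
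\end{equation}
For $s\le0$, Markov's inequality, Lemma~\ref{moments}(d) and \eqref{mgrow} give
\begin{equation}\label{early}
|\Phi_{t,s}(\theta)|\le C\,\PP_u\bigl(U_1(t+s)\ge c\,m_1(t)\bigr)\le C_ke^{ks}\qquad\text{for every }k.
\end{equation}
By \eqref{L2}, $\EE_\one e^{-U_1(t)/m_1(t)}\le\vartheta<1$ for large $t$. So for $s\ge0$,
\[
|\Phi_{t,s}(\theta)|\le C\,\EE_ue^{-U_1(t+s)/m_1(t)}\le C\,\EE_u\vartheta^{\lfloor\min_jU_j(s)\rfloor}\le Ce^{-cs}.
\]
Write $R=\langle\theta\rangle_t$. It now suffices to prove that $|\Phi_{t,s}(\theta)|\le C_kR^{-k}$ for every $k$ and all large $R$, uniformly in $s$. The lemma then follows by taking a geometric mean with the bounds above.

Put $r=(2\Omega)^{-1}\log R$. Since $R\le Ce^{\Omega t}$, we have $t-r\ge1$ for large $t$. Lemma~\ref{moments}(b) gives $\langle\theta\rangle_{t-r}\ge cR^{1/2}$. If $s+r<1$, then \eqref{early} already gives decay faster than every power of $R$. Otherwise put $\tau=s+r\ge1$, so that $t+s=\tau+(t-r)$. Fix an integer $n$, and split the expectation according to whether $U(\tau)\ge n\one$.

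By \eqref{box} and Lemma~\ref{late}, the part where this fails is at most
\[
C\sum_i\PP_u\bigl(U_i(\tau)<n,\ U_i(t+s)\ge c\,m_i(t)\bigr)\le C_{j,n}\sum_i\Bigl(\frac{m_i(t-r)}{m_i(t)}\Bigr)^j\le C_{j,n}R^{-j\omega/\Omega}
\]
for every $j$.

For the other part, write $\chi(y)=\int\hat\chi(\xi)e^{\ii\xi\cdot y}\dd\xi$, where $\hat\chi$ decays faster than every power. Given $U(\tau)\ge n\one$, the vector $U(t+s)$ is the sum of $n$ independent copies of $U(t-r)$ started at $\one$ and an independent remainder. By Lemma~\ref{decay}, this part is at most
\[
C_n\int|\hat\chi(\xi)|\,\bigl(1+\langle\theta+B(t)^{-\top}\xi\rangle_{t-r}\bigr)^{-\eta n}\dd\xi .
\]
Here $\langle\theta+B(t)^{-\top}\xi\rangle_{t-r}\ge cR^{1/2}-C|\xi|$. The region $|\xi|\le R^{1/4}$ contributes at most $C_nR^{-\eta n/2}$, and the contribution of its complement decays faster than every power of $R$. Choose $n$ and $j$ large.
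\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Local convergence.} The Voronoi cell $\mathcal D_t=\{\theta:\|\theta\|_t=\langle\theta\rangle_t\}$ is a fundamental domain for $\Lambda^*$ up to a null set. It has volume $(2\pi)^d/\Delta$. For $x\in u+\Lambda$ and $y=B(t)^{-1}x$, Fourier inversion gives
\begin{equation}\label{inv}
\chi(y)\,|\det B(t)|\;\PP_u(U(t+s)=x)=\frac{\Delta}{(2\pi)^d}\int_{B(t)^\top\mathcal D_t}e^{-\ii\xi\cdot y}\,\Phi_{t,s}(B(t)^{-\top}\xi)\,\dd\xi .
\end{equation}
Non-zero points of $\Lambda^*$ have $\|z\|_t\ge ce^{\omega t}$, so the domain of integration eventually contains any given ball. On this domain, Lemma~\ref{cutoff} bounds the integrand by $C_k(1+|\xi|)^{-k}\min(e^{ks},e^{-cs})$. By Theorem~\ref{weak}, for fixed $s$ and $\xi$,
\[
\Phi_{t,s}(B(t)^{-\top}\xi)\to\EE_u\bigl[\chi(e^{sH}Y)\,e^{\ii\xi\cdot e^{sH}Y}\bigr],
\]
and the limit obeys the same bound.

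Take $s=0$. The measure $\chi(y)\PP_u(Y\in\dd y)$ has a rapidly decreasing Fourier transform, and hence a $C^\infty$ density. Since $\chi$ is arbitrary and $Y\in\KK$ a.s., $Y$ has a density $f_u$ which is $C^\infty$ on $\KK$ and zero elsewhere. By dominated convergence, the right side of \eqref{inv} is $\Delta\cdot\chi(y)f_u(y)+o(1)$, uniformly in $y$.

Next multiply \eqref{inv} by $e^{-\kappa s}$ and integrate over $s\ge-t$. The left side becomes $\chi(y)e^{\kappa t}|\det B(t)|g_\kappa(x)$. For large $k$, the bound on the integrand is integrable in $(s,\xi)$, even after multiplication by any fixed power of $|\xi|$. By dominated convergence and Fubini's theorem, $\chi\lambda$ is finite and $C^\infty$, and the right side is $\Delta\cdot\chi(y)\lambda(y)+o(1)$, uniformly in $y$.

Finally choose $\chi=1$ near a given compact subset of $\KK$, and note that $B(t)^{-1}[B(t)y]-y\to0$ uniformly. This proves the convergence in (1) and (2).

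\emph{Positivity.} By the branching property, $f_u=f_{u/2}*f_{u/2}$ almost everywhere. The convolution is lower semicontinuous by Fatou's lemma, and $f_u$ is continuous on $\KK$. So $f_u\ge f_{u/2}*f_{u/2}$ everywhere on $\KK$. Fix $y\in\KK$. The open set $\KK\cap(y-\KK)$ contains $y/2$. By the support statement in Theorem~\ref{weak}, each of the conditions $f_{u/2}(z)>0$ and $f_{u/2}(y-z)>0$ holds on a dense open subset of it. Hence $f_u(y)>0$, and so $\lambda>0$ on $\KK$.

\emph{Convergence in $L^1$.} Let $\kappa>0$, and put
\[
\nu_t=\int_{-t}^\infty e^{-\kappa s}\,\PP_u\bigl(B(t)^{-1}U(t+s)\in\cdot\,\bigr)\dd s=\kappa^{-1}e^{\kappa t}\,\PP_u\bigl(B(t)^{-1}U(T)\in\cdot\,\bigr).
\]
For $-t\le s\le0$ we have $\EE_u|B(t)^{-1}U(t+s)|^k\le C_ke^{\omega ks}$. This follows from Lemma~\ref{moments}(b,d) if $t+s\ge1$, and from \eqref{H} and $U(t+s)\le U(1)$ otherwise. By dominated convergence,
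\begin{equation}\label{nu}
\nu_t\to\nu:=\int_{-\infty}^\infty e^{-\kappa s}\,\PP_u(e^{sH}Y\in\cdot\,)\,\dd s=\lambda(y)\,\dd y\qquad\text{in }\MM(\RR^d\setminus\{0\}).
\end{equation}
The density $\lambda_t$ spreads each atom of $\nu_t$ over a cell whose diameter tends to zero. So $\int_{|y|>\varepsilon}\lambda_t\to\int_{|y|>\varepsilon}\lambda<\infty$. Also $\int_{|y|>\varepsilon}(\lambda-\lambda_t)^+\to0$, by (2) and dominated convergence. These two facts give (3).
\end{proof}

We can now decide when the scalings of \cite{WR16} suffice.

\begin{corollary}[Coordinatewise scaling]\label{diagonal}
Assume \eqref{A}, $u>0$ and $\kappa>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $A_{ii}>A_{jj}$ whenever $i\ne j$ and $A_{ij}>0$.
\item[(ii)] For some functions $b_i(t)\to\infty$, the measures $e^{\kappa t}\PP_u\bigl((U_i(T)/b_i(t))_i\in\cdot\,\bigr)$ converge in $\MM(\RR^d\setminus\{0\})$ to a non-zero absolutely continuous measure.
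\end{enumerate}
When they hold, Theorem~\ref{main} applies with $B(t)=\diag(e^{A_{ii}t})$ and $\KK=(0,\infty)^d$.
\end{corollary}

\begin{proof}
We have
\[
e^{-A_{ii}t}m_i(t)=1+\sum_{j\ne i}A_{ij}\int_0^te^{-A_{ii}s}m_j(s)\,\dd s .
\]
These non-decreasing functions are all bounded exactly when (i) holds. For sufficiency, use induction in increasing order of $A_{ii}$. For necessity, use $m_j(s)\ge e^{A_{jj}s}$.

Take any admissible $B$. The matrix $\diag(m(t))^{-1}e^{tA}$ has determinant $\prod_ie^{A_{ii}t}/m_i(t)$, and its rows converge to $\ell_i^\top\Pi$. By \eqref{span} and $G\ell_i=0$, condition (i) is therefore equivalent to linear independence of $\ell_1,\dots,\ell_d$.

If they are independent, $\diag(e^{-A_{ii}t})B(t)$ has an invertible limit. So $\diag(e^{A_{ii}t})$ is admissible, its cone is $(0,\infty)^d$, and (ii) follows from Theorem~\ref{main}.

Conversely, assume (ii). With the scalings $m_i(t)$, the limit measure is the image of $\kappa\nu$ under $y\mapsto(\ell_i\cdot y)_i$. Its $i$th marginal tail is $x^{-\kappa/\zeta_i}\EE_uw_i^{\kappa/\zeta_i}$. The marginal tails in (ii) are also non-zero, so each ratio $b_i(t)/m_i(t)$ has a positive finite limit. The image of $\nu$ is then absolutely continuous, and this forces the $\ell_i$ to be independent.
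\end{proof}

The jump chain $(X_n)$ of $U$ is a P\'olya urn \cite{AK}. Color $i$ has activity $q_i=\sum_va_i(v)$, and drawing it adds $v$ with probability $a_i(v)/q_i$. We may assume that
\begin{equation}\label{count}
h\cdot v=1\ \text{ for all }v\in J,\qquad\text{for some }h\in\RR^d .
\end{equation}
Indeed, if there is no such $h$, the vectors $(v,1)$ span $\RR^{d+1}$. We can then append a color of activity zero that starts at one and counts the draws, and \eqref{A} still holds.

\begin{corollary}[Local limit theorem for urns]\label{urn}
Assume \eqref{A}, \eqref{count} and $u>0$, and let $\lambda$ be as in Theorem~\ref{main} with $\kappa=0$. Put $\zeta=\max\{\zeta_i:q_i>0\}$. For large $n$, let $B_n=B(t_n)$, where $h\cdot m(t_n)=n$. Then
\begin{equation}\label{urnllt}
\PP_u(X_n=x)\sim\frac{n\,\zeta\,\Delta}{|\det B_n|}\;\lambda(B_n^{-1}x),
\end{equation}
uniformly over $x\in u+\Lambda$ with $h\cdot(x-u)=n$ and $B_n^{-1}x$ in a fixed compact subset of $\KK$. Moreover, for each $\varepsilon>0$ there is a compact $F\subset\KK$ with $\liminf_n\PP_u(B_n^{-1}X_n\in F)\ge1-\varepsilon$.
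\end{corollary}

\begin{proof}
The total jump rate at $x$ is $q\cdot x=h\cdot Ax$. The state $x$ can be visited only at step $n=h\cdot(x-u)$. Hence $\PP_u(X_n=x)=(q\cdot x)\,g_0(x)$.

Put $n(t)=h\cdot m(t)$. Then $n'(t)=q\cdot m(t)\sim\zeta n(t)$. By Theorem~\ref{weak}, $B(t)^\top q/n'(t)$ tends to a convex combination $\ell$ of those $\ell_i$ with $\zeta_i=\zeta$. The martingale $h\cdot M(t)$ has variance $O(n(t))$. So \eqref{L2} shows that both $h\cdot U(t)/n(t)$ and $q\cdot U(t)/n'(t)$ tend to $\ell\cdot W$ in $L^2(\PP_\one)$. Thus $\|h/n(t)-q/n'(t)\|_t\to0$, and $B(t)^\top h/n(t)\to\ell$ as well. For the states in the statement, $q\cdot x\sim\zeta n$ uniformly, and \eqref{urnllt} follows from Theorem~\ref{main}(2).

Let $\sigma$ be surface measure on the level sets of $\ell$, normalized by $\dd y=\dd\sigma\,\dd(\ell\cdot y)$. The points $B_n^{-1}x$ with $h\cdot(x-u)=n$ form a grid of vanishing mesh in a hyperplane that tends to $\{\ell\cdot y=1\}$. The cells have measure $(1+o(1))n\Delta/|\det B_n|$. So \eqref{urnllt} gives
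\[
\EE_u\chi(B_n^{-1}X_n)\to\zeta\int_{\ell\cdot y=1}\chi\lambda\,\dd\sigma
\]
for continuous $\chi$ with compact support in $\KK$. Since $\ell\cdot e^{sH}Y=e^{\zeta s}\,\ell\cdot Y>0$, the image of $\lambda(y)\dd y$ under $\ell$ is $\dd r/(\zeta r)$. By the scaling property, $\zeta\int_{\ell\cdot y=1}\lambda\,\dd\sigma=1$. This proves the last claim.
\end{proof}

\subsection{Application to the Preferential Attachment Models.}\label{appl2}
For the rates \eqref{bbcr}, $A=\diag(c_1,c_2)$, and Corollary~\ref{diagonal} recovers the regular variation proved in \cite{WR16}. For the rates \eqref{rec}, condition (i) of that corollary fails for every $\rho\in(0,1)$, so we use the scaling \eqref{phi}. Below, $p$ is the mass function of $(I,O)$ in the reciprocal model, and $\lambda$, $\nu$ and expectations are averaged over the initial state as in Remark~\ref{mix}.

Put $\iota=\kappa/\mu_1$ and $\tau=\mu_*/\mu_1$. The substitution $r=e^{\mu_1s}Y_1$ in \eqref{nu} gives
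\[
\kappa\lambda(r,z)=\iota\,\EE[Y_1^\iota]\;r^{-1-\iota-\tau}\,\psi(z/r^\tau),
\]
where $\psi$ is the density of $Y_2/Y_1^\tau$ under the probability measure $Y_1^\iota\,\dd\PP/\EE[Y_1^\iota]$. By Theorem~\ref{main}, $\psi$ is $C^\infty$ and positive on $\RR$. By \eqref{gauss}, it is the standard normal density if $\rho^2\ge\varrho_*$. For a degree pair $x$, choose $t$ so that $e^{\mu_1t}=r:=l_1\cdot x$. Then $B(t)^{-1}x=(1,\,l_2\cdot x/\varphi(r))$ and $e^{\kappa t}|\det B(t)|=r^{1+\iota}\varphi(r)$. Theorem~\ref{main}(2) now gives \eqref{reclocal} below.

For the distance from the ray, \eqref{nu} gives
\begin{equation}\label{trans}
e^{\kappa t}\,\PP\bigl(|l_2\cdot(I,O)|>y\,\varphi(e^{\mu_1t})\bigr)\to\EE|Y_2|^{\kappa/\mu_*}\,y^{-\kappa/\mu_*},\qquad y>0 .
\end{equation}

Finally, suppose that for some scalar $b(t)\to\infty$, the measures $e^{\kappa t}\PP((I,O)/b(t)\in\cdot\,)$ had a non-zero limit in $\MM(\RR^2\setminus\RR_+\bar v)$. Then, for some $\varepsilon>0$,
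\begin{equation}\label{hrv}
\liminf_{t\to\infty}e^{\kappa t}\,\PP\bigl(|l_2\cdot(I,O)|>\varepsilon b(t),\ l_1\cdot(I,O)<b(t)/\varepsilon\bigr)>0,
\end{equation}
while $e^{\kappa t}\PP(|l_2\cdot(I,O)|>\varepsilon b(t))$ would stay bounded. By \eqref{trans}, $b(t)$ would have the same order as $\varphi(e^{\mu_1t})=o(e^{\mu_1t})$. The left side of \eqref{hrv} would then be at most $\kappa\nu(\{0\}\times\{|z|\ge c\})=0$, a contradiction. We have proved the following.

\begin{proposition}\label{recip}
Consider the reciprocal model with $\alpha,\beta,\gamma,\delta>0$ and $\rho\in(0,1)$, and let $\varrho_*$ and $\varphi$ be given by \eqref{threshold} and \eqref{phi}.
\begin{enumerate}
\item Write $r=l_1\cdot x$ and $z=l_2\cdot x$. As $r\to\infty$, uniformly while $z/\varphi(r)$ stays bounded,
\begin{equation}\label{reclocal}
p(x)\sim\iota\,\EE[Y_1^\iota]\;\frac{r^{-1-\iota}}{\varphi(r)}\;\psi\Bigl(\frac z{\varphi(r)}\Bigr).
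\end{equation}
The probability density $\psi$ is $C^\infty$ and strictly positive. It is standard normal when $\rho^2\ge\varrho_*$.
\item The distance of $(I,O)$ from the ray $\RR_+\bar v$ has a regularly varying tail with tail index $\min(\kappa/\mu_2,\,2\kappa/\mu_1)$.
\item No scalar scaling gives $(I,O)$ a non-zero hidden limit measure after this ray is removed.
\end{enumerate}
\end{proposition}

\end{document}
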